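# ON THE ERROR SPECTRA FOR WHICH PREWHITENED LOCAL POLYNOMIAL REGRESSION IS CONSISTENT

Claude

*Autonomous unpublished manuscript*

Key Words: local polynomial fitting; prewhitening; spectral measure; regular variation; strong consistency.

## ABSTRACT

A smooth regression function is observed on an equally spaced design, with stationary errors of known covariance. The model is whitened by the inverse Cholesky factor, and a polynomial of degree $p$ is then fitted locally. Under a doubling-type condition on the spectral measure, this estimator is shown to be uniformly strongly consistent in the interior, for all sufficiently slowly decreasing bandwidths, if and only if the spectral distribution is regularly varying at the origin with one of the indices $1,3,\ldots,2p+1$. No mixing condition and no moment beyond the second are used. An odd integer index is necessary even for weak consistency at one point, for any degree and any bandwidths tending to zero, provided that the spectrum does not vanish to infinite order at the origin. Derivatives are also treated, and rates are obtained for a class of Gaussian ARMA errors.

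## 1. INTRODUCTION AND DEFINITIONS

Suppose that the observations are

$$Y_{t,n}=m(t/n)+\epsilon_t,\qquad 0\le t\le n, \tag{1.1}$$

where $m\in C^\infty=C^\infty[0,1]$ and $\{\epsilon_t\}$ is a real, centered, weakly stationary sequence. Write

$$\gamma(k)=E(\epsilon_0\epsilon_k)=\int_{[-\pi,\pi]}e^{\mathrm ik\lambda}\,d\mu(\lambda),\qquad F(s)=\mu([-s,s]).$$

The symmetric measure $\mu$ is assumed to have infinite support, so that $\Gamma_n=(\gamma(s-t))_{0\le s,t\le n}$ is nonsingular. The function $F$ is *regularly varying with index $\tau$* if $F(us)/F(s)\to u^\tau$ as $s\downarrow0$, for every $u>0$.

Let $P$ be the lower triangular matrix with positive diagonal such that $P\Gamma_nP^\top=I$. Its entries do not depend on $n$, and the variables $e_t=(P\vec\epsilon\,)_t$ are the orthonormal innovations of the errors. Given a kernel $K$ and a bandwidth $h=h_n$, put $K_h(u)=h^{-1}K(u/h)$. Let $W$ be diagonal with entries $K_h(t/n-x)$, and let $X$ have entries $(t/n-x)^j$, $0\le j\le p$. The generalized local polynomial regression (GLPR) estimator is

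$$\hat\beta(x)=\left(X^\top P^\top WPX\right)^{-1}X^\top P^\top WP\vec Y,\qquad \hat m_n^{(j)}(x)=j!\,\hat\beta_j(x), \tag{1.2}$$

with the Moore–Penrose inverse if the matrix is singular.

Vilar-Fernández and Francisco-Fernández introduced (1.2) in (1) for AR(1) errors. For those errors, Francisco-Fernández, Vilar-Fernández and Vilar-Fernández studied its uniform strong consistency in (2), and they expected other correlation structures to raise no conceptual difficulty. However, the model is whitened before it is localized, and in general each row of $P$ involves all the preceding observations. This leads to the question studied here: *for which stationary errors does (1.2) estimate $m$?*

The estimator $\hat m_n^{(j)}$ will be called **uniformly strongly consistent** if there are positive numbers $g_n\to0$ such that

$$\sup_{x\in A}\left|\hat m_n^{(j)}(x)-m^{(j)}(x)\right|\to0\quad\text{almost surely} \tag{1.3}$$

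whenever $g_n\le h_n\to0$, $m\in C^\infty$ and $A\subset(0,1)$ is compact. The main result, Theorem 3, assumes a doubling-type condition on $\mu$. It states that this property holds if and only if $F$ is regularly varying with index

$$\tau\in\{1,3,\ldots,2(p-j)+1\}.$$

Thus the strength of the dependence does not decide the matter. The estimator fails for a spectral density lying between 1 and 3, while it succeeds for some unbounded densities. For a sufficiently large degree, it also succeeds for every strongly mixing Gaussian sequence.

Some related work should be mentioned. Smoothers without whitening have been studied under long memory by Hall and Hart (3), under long memory and antipersistence by Beran and Feng (4), and for heterogeneous mixing arrays by Matsuoka and Torrent (5). Different prewhitening schemes, intended for random designs, are due to Xiao et al. (6) and to Martins-Filho and Yao (7). For parametric trends, the influence of the low frequencies on generalized least squares is described by Adenstedt (8), Dahlhaus (9) and Ginovyan (10). No necessary and sufficient condition for the consistency of (1.2) appears to have been published.

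The closest mathematical results come from two other areas. Eichinger, Lukić and Woracek (11, Theorem 1.13) characterize regularly varying scaling limits of Christoffel–Darboux kernels through rescalings of the measure. Every positive index occurs in their theorem, and Proposition 2 below is a limit of the same kind for smooth trends. A restriction to zeros of even order is familiar from the theory of completely regular sequences; see (12), (13) and (14). The use of rescaled spectral measures below is borrowed from (11) and (12).

Section 2 gives the necessary conditions. Section 3 identifies the limit of the estimator and contains the characterization and the rates. All proofs are collected in Section 4.

## 2. NECESSARY CONDITIONS FOR THE CONSISTENCY OF THE GLPR ESTIMATOR

The assumptions are listed first. Each result states which of them it needs.

**A.1.** $K$ is a Lipschitz continuous probability density that vanishes outside $[-1,1]$.

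**A.2.** $\limsup_{s\downarrow0}s^{-N}F(s)>0$ for some $N>0$.

**A.3.** There are $c,\kappa>0$ such that, for all $0<s\le\pi$ and all intervals $I\subset[-s,s]$,

$$\mu(I)\ge c\,(|I|/s)^\kappa F(s).$$

**A.4.** $F$ is regularly varying with index $\tau>0$.

Assumption A.2 excludes only a zero of infinite order at the origin. Assumption A.3 holds for every doubling measure. In particular, it holds for densities comparable to a finite product $\prod_k|e^{\mathrm i\lambda}-\zeta_k|^{b_k}$, with distinct $\zeta_k$ on the unit circle and $b_k>-1$ (see (15)). This covers stationary ARMA and fractional ARIMA models, invertible or not. Taking $I=[-us,us]$, and iterating the choice $I=(s/2,s]$, one obtains from A.3 that

$$C^{-1}u^\kappa\le F(us)/F(s)\le Cu^\eta,\qquad 0<u\le1, \tag{2.1}$$

for some $C,\eta>0$. Hence A.3 implies A.2.

Under A.1, the estimator $\hat m^{(j)}_n(x)$ has the form

$$\hat\theta_n=\sum_{|t/n-x|\le h_n}c_{t,n}\,(P\vec Y)_t \tag{2.2}$$

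with nonrandom coefficients. Only this form is used in the present section, so the kernel and the degree may even change with $n$.

For an integer $J\ge1$, define

$$\Theta(u)=\int(1+u^2\lambda^2)^{-J}d\mu(\lambda),$$

and let $\nu_n$ be the image of $\mu/\Theta(n)$ under $\lambda\mapsto n\lambda$. Then $(1+\omega^2)^{-J}d\nu_n(\omega)$ is a probability measure.

**PROPOSITION 1.** Let $x\in(0,1)$, $j\ge0$ and $h_n\to0$. Suppose that a statistic of the form (2.2) converges in probability to $m^{(j)}(x)$ for every $m\in C^\infty$. Then each vague limit point of $\{\nu_n\}$ is the sum of a measure with an even polynomial density and a mass at the origin, either of which may be zero. If $j=0$, there is no mass at the origin.

Different subsequences could, in principle, give different polynomials, or the zero measure. A theorem of Poincaré on recurrences is used to show that only one monomial can occur.

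**THEOREM 1.** In the situation of Proposition 1, assume A.2 if $j=0$, and A.3 if $j\ge1$. Then

(a) $F$ is regularly varying, and its index is a positive odd integer;

(b) the support of $\mu$ is the whole of $[-\pi,\pi]$.

Consequently, in each of the following cases, no degree and no bandwidths $h_n\to0$ make $\hat m_n(x)$ weakly consistent for all smooth $m$, at any interior point.

1. The spectral density is $2+\sin\ln|\lambda|$. Here $F(s)=s(4+\sin\ln s-\cos\ln s)$ is not regularly varying.
2. The spectral density is the indicator of $[-3,3]$. Here (a) holds and (b) fails, so a converse to (a) needs some global condition such as A.3.
3. The errors are fractional ARIMA with $0<|d|<1/2$. Here the index is $1-2d$.

In all three cases the ordinary local polynomial estimator of $m(x)$ is consistent in mean square when $h_n\to0$ and $nh_n\to\infty$. Indeed, its transfer function is bounded and tends to zero at each nonzero frequency. The failure is therefore caused by the whitening.

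## 3. UNIFORM STRONG CONSISTENCY OF THE GLPR ESTIMATOR

Write $\vec m=(m(t/n))_{0\le t\le n}$ and $\|m\|_k=\max_{i\le k}\sup|m^{(i)}|$. The deterministic part of (1.2) is governed by the forms

$$G_{n,y}(m,q)=F(1/n)\sum_{t\le ny}(P\vec m)_t(P\vec q\,)_t,\qquad 0\le y\le1.$$

To describe their limit, put $a=(\tau+1)/2$, let $U$ have the $\mathrm{Beta}(a,a)$ distribution, and define

$$Tm(y)=E\left[m(yU)+\tau^{-1}yU\,m'(yU)\right]. \tag{3.1}$$

Up to normalization, this is the transformation that whitens fractional Brownian motion in Molchan and Golosov (16). It multiplies $y^k$ by $(a)_k/(\tau)_k$, where $(a)_k=a(a+1)\cdots(a+k-1)$. Thus it is a bijection of the polynomials that preserves degrees.

If $\tau=2r+1$ with $r\ge0$ an integer, then

$$m(y)=\frac{r!}{(2r)!}\,y^{-r}\frac{d^r}{dy^r}\left\{y^{2r}\,Tm(y)\right\},\qquad 0<y\le1. \tag{3.2}$$

This identity is immediate for monomials, and it extends to $C^\infty$ by polynomial approximation.

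**PROPOSITION 2.** Under A.3 and A.4, there are an integer $k$, a constant $c_\tau>0$ and numbers $\delta_n\to0$ such that, for all $m,q\in C^\infty$,

$$\sup_{0\le y\le1}\left|G_{n,y}(m,q)-c_\tau\int_0^yu^{\tau-1}\,Tm(u)\,Tq(u)\,du\right|\le\delta_n\|m\|_k\|q\|_k. \tag{3.3}$$

Let $q_{i,x}$ be the polynomial with $Tq_{i,x}(y)=(y-x)^i$, and set

$$q_x^*=\sum_{i=0}^p\frac{(Tm)^{(i)}(x)}{i!}\,q_{i,x},\qquad m_j^*(x)=(q_x^*)^{(j)}(x).$$

Thus $Tq_x^*$ is the Taylor polynomial of $Tm$ at $x$. The next result shows that the local fit approaches $q_x^*$.

**THEOREM 2.** Under A.1, A.3 and A.4, there are positive numbers $g_n\to0$, depending only on $\mu$ and $p$, with the following property. If $g_n\le h_n\to0$, $m\in C^\infty$, $A\subset(0,1)$ is compact and $0\le j\le p$, then

$$\sup_{x\in A}\left|\hat m_n^{(j)}(x)-m_j^*(x)\right|\to0\quad\text{almost surely.}$$

The Chu–Vandermonde identity gives $q_{i,x}(x)=(-x)^i(1-a)_i/(a)_i$. For $m(y)=y^{p+1}$, one has $m-q_x^*=\{(a)_{p+1}/(\tau)_{p+1}\}\,q_{p+1,x}$, and therefore

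$$m_0^*(x)=x^{p+1}\left\{1+(-1)^p\,\frac{(1-a)_{p+1}}{(\tau)_{p+1}}\right\}. \tag{3.4}$$

Theorems 1 and 2 combine to give the main result.

**THEOREM 3.** Assume A.1 and A.3, and let $0\le j\le p$. Then $\hat m_n^{(j)}$ is uniformly strongly consistent, in the sense of (1.3), if and only if $F$ is regularly varying with index $2r+1$ for some integer $r$ with $0\le r\le p-j$.

For example, the unbounded density $\ln(2\pi/|\lambda|)$ satisfies A.3 and has index 1, so it gives consistency for all $p$ and $j\le p$. In an ARMA model, $r$ is the multiplicity of $1$ as a root of the moving average polynomial. Each such root uses up one degree of the local polynomial. The same description applies to all strongly mixing Gaussian errors.

**COROLLARY 1.** Assume A.1, and let the errors be Gaussian and $\alpha$-mixing, with no restriction on the mixing rate. Then there is an integer $r\ge0$, depending only on $\mu$, such that $\hat m_n^{(j)}$ is uniformly strongly consistent if and only if $p\ge r+j$.

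Explicit bandwidths and rates can be given under a stronger assumption, which implies A.3 and A.4 with $\tau=2r+1$.

**A.5.** The spectral density is $|1-e^{\mathrm i\lambda}|^{2r}w(\lambda)$, where $r\ge0$ is an integer, $w$ is bounded away from $0$ and $\infty$, and $w(\lambda)=w(0)+O(\lambda^2)$.

**PROPOSITION 3.** Under A.5, inequality (3.3) holds with $k=4$ and $\delta_n=O(1/n)$.

**THEOREM 4.** Assume A.1 and A.5, with Gaussian errors. Let $h_n\to0$ and $nh_n^{2p+1}\to\infty$. For $0\le j\le p$, put $l=\min(p,r+j)$. Then, for $m\in C^\infty$ and compact $A\subset(0,1)$, almost surely,

$$\sup_{x\in A}\left|\hat m_n^{(j)}(x)-m_j^*(x)\right|=O\left(h_n^{p+1-l}+\frac1{nh_n^{p+1+l}}+\left(\frac{\ln n}{n^{2r+1}h_n^{2l+1}}\right)^{1/2}\right). \tag{3.5}$$

Moreover, $m_j^*=m^{(j)}$ when $r+j\le p$.

For $r=0$, the middle term is dominated by the last one, and (3.5) is the rate given in (2) for AR(1) errors. In the present setting, that rate therefore holds for every invertible Gaussian ARMA model. By contrast, let the errors be second differences of Gaussian white noise, and let $m(x)=x^2$. By (3.4) and (3.5), the local linear GLPR estimator converges to $14x^2/15$ whenever $h_n\to0$ and $nh_n^3\to\infty$.

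These results concern a known covariance and equally spaced points. Estimated whitening matrices, other designs and spectra violating A.2 are not treated.

## 4. PROOFS

In this section, $c$ and $C$ denote positive constants that may change from line to line, and $\hat\psi(\omega)=\int\psi(y)e^{-\mathrm i\omega y}dy$. For a vector $\ell$, write $\ell(m)=\sum_t\ell_t\,m(t/n)$. If $\psi\in C_c^\infty(0,1)$, Poisson summation gives, for every $M$,

$$\psi_n(\omega):=\frac1n\sum_s\psi(s/n)e^{-\mathrm i\omega s/n}=\hat\psi(\omega)+O(n^{-M}),\quad\text{uniformly in }|\omega|\le\pi n. \tag{4.1}$$

**PROOF OF PROPOSITION 1.**

Write $\hat\theta_n=\ell_n^\top\vec Y$, where $\ell_n=P^\top c_n$ and $c_n$ is the coefficient vector in (2.2), completed with zeros. Subtracting the statistic obtained for $m=0$ shows that $\ell_n(m)\to m^{(j)}(x)$ for all $m\in C^\infty$. By the Banach–Steinhaus theorem on this Fréchet space, there are $k$ and $C$, independent of $n$, such that

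$$|\ell_n(m)|\le C\|m\|_k. \tag{4.2}$$

Also, $\Gamma_n\ell_n=P^{-1}c_n$, and $P^{-1}$ is lower triangular. Hence

$$\sum_t\ell_{n,t}\,\gamma(t-s)=0,\qquad 0\le s<n(x-h_n). \tag{4.3}$$

Let $\nu_n\to\nu$ vaguely along a subsequence. Fix an integer $B\ge1$ and $\psi\in C_c^\infty(0,x)$, and define

$$f_n(y)=\int e^{\mathrm iB\omega y}\psi_{Bn}(B\omega)\,d\nu_n(\omega),\qquad f(y)=\int e^{\mathrm iB\omega y}\hat\psi(B\omega)\,d\nu(\omega).$$

By (4.1), the rapid decay of $\hat\psi$ and the normalization of $\nu_n$, each derivative of $f_n$ is uniformly bounded and converges pointwise to the corresponding derivative of $f$. Therefore $\|f_n-f\|_k\to0$. On the other hand,

$$f_n\left(\frac t{Bn}\right)=\frac1{Bn\,\Theta(n)}\sum_s\gamma(t-s)\,\psi\left(\frac s{Bn}\right).$$

Thus (4.3), with $Bn$ in place of $n$, gives $\ell_{Bn}(f_n)=0$ for large $n$. From (4.2) it follows that $f^{(j)}(x)=0$, that is,

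$$\int\omega^j\left\{\int\psi(y)e^{\mathrm i\omega B(x-y)}dy\right\}d\nu(\omega)=0.$$

The tempered measure $\omega^jd\nu$ is even or odd, so its Fourier transform vanishes on $(-Bx,0)\cup(0,Bx)$. As $B$ is arbitrary, this transform is supported at the origin. Hence $\omega^jd\nu=Q(\omega)\,d\omega$ for a polynomial $Q$. If $j=0$, the result follows from the symmetry of $\nu$. If $j\ge1$, the density of $\nu$ away from the origin is $Q(\omega)/\omega^j$. This is a polynomial because $\nu$ is locally finite, and it is even by symmetry. ∎

**PROOF OF THEOREM 1.**

*Part (a).* Choose $2J>N$, and let $\mathcal E=\{1,3,\ldots,2J-1\}\cup\{2J\}$. Every subsequence has a further subsequence along which $(1+\omega^2)^{-J}d\nu_n$ converges weakly on $\mathbb R\cup\{\infty\}$. The limit consists of $(1+\omega^2)^{-J}d\nu$ and a mass $b_{2J}$ at infinity.

The measure $\nu$ has no atom at zero. For $j=0$ this is part of Proposition 1. For $j\ge1$ it follows from (2.1), because $\Theta(n)\ge2^{-J}F(1/n)$. So $\nu$ has an even polynomial density, whose degree is at most $2J-2$ by integrability.

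For $u>0$, the function $\{(1+\omega^2)/(1+u^2\omega^2)\}^J$ is continuous at infinity. Integrating it gives

$$\frac{\Theta(un)}{\Theta(n)}\to\vartheta(u)=\sum_{e\in\mathcal E}b_e\,u^{-e}, \tag{4.4}$$

where $b_{2r+1}$ is a positive multiple of the coefficient of $\omega^{2r}$ in the density of $\nu$. The convergence is locally uniform in $u>0$, by monotonicity.

Put $z_k=\Theta(2^k)$ and $\sum_ia_iZ^i=\prod_{e\in\mathcal E}(Z-2^{-e})$. Every limit in (4.4) satisfies $\sum_ia_i\vartheta(2^i)=0$. Therefore

$$\sum_ia_iz_{k+i}=o(1)\,z_k.$$

Poincaré's theorem (17, Section 8.2) concerns monic homogeneous linear recurrences with convergent coefficients whose limiting characteristic roots have distinct moduli. It states that, for any solution that is not eventually zero, the ratio of consecutive terms tends to one of these roots. Hence $z_{k+1}/z_k\to2^{-\tau}$ for some $\tau\in\mathcal E$.

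If $\tau=2J$, the inequality $F(2^{-k})\le2^Jz_k$ gives $F(s)=o(s^N)$, contrary to A.2. So $\tau$ is odd.

Now take any subsequence for which (4.4) holds. Refine it so that $2^{\lceil\log_2n\rceil}/n\to v\in[1,2]$. Then $\vartheta(2^iv)=2^{-i\tau}\vartheta(v)$ for all integers $i\ge0$. Distinct geometric sequences are linearly independent and $\vartheta(1)=1$, so $\vartheta(u)=u^{-\tau}$.

It follows that the whole sequence $\nu_n$ converges vaguely to $c\,\omega^{\tau-1}d\omega$, with $c>0$. Thus $F(u/n)/F(1/n)\to u^\tau$ for all $u>0$. Since $F$ is monotone, (a) is proved.

*Part (b).* This is automatic under A.3, so let $j=0$. Regard $\mu$ as a measure on the unit circle, and suppose that it is carried by a proper closed arc. By Runge's theorem, $z$ can be approximated on this arc, within $1/2$, by a polynomial in $1/z$. Multiplying by a power of $z$ gives a monic polynomial $R$, of degree $D\ge1$, with $|R|\le1/2$ on the arc. Reflecting a zero from outside the unit disc to the inside reduces $|R|$ on the circle. Hence all zeros may be taken in the closed disc.

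Let $L_n(z)=\sum_t\ell_{n,t}z^t$ and $b=\lfloor n(x-h_n)/D\rfloor$. Divide to obtain

$$L_n=SR^b+R_0,\qquad \deg R_0<bD,\qquad \deg S\le H:=\lceil2nh_n\rceil+D.$$

By (4.2), $|L_n|\le Cn^k$ on the circle, and so $|\ell_{n,t}|\le Cn^k$. In the expansion of $z^{bD}/R^b$ in powers of $1/z$, the coefficients are dominated by those of $(1-1/z)^{-bD}$. The coefficients of $S$ are therefore bounded by

$$Cn^k\binom{bD+H}{H}=e^{o(n)}.$$

By (4.3), $L_n$ is orthogonal to $R_0$ in $L^2(\mu)$. Consequently, for large $n$,

$$\|L_n\|_{L^2(\mu)}\le\|SR^b\|_{L^2(\mu)}\le e^{o(n)}2^{-b}\le e^{-cn}.$$

However, $L_n(e^{\mathrm i\omega/n})\to e^{\mathrm i\omega x}$, and by (4.2) the convergence is uniform for $|\omega|\le1$. So $\|L_n\|^2_{L^2(\mu)}\ge F(1/n)/2$ for large $n$. These two bounds contradict A.2. ∎

**PROOF OF PROPOSITION 2.**

The limit is first shown to depend only on $\tau$, and is then computed for fractional noise. Two lemmas are needed.

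Let $\mu_n$ be the image of $\mu/F(1/n)$ under $\lambda\mapsto n\lambda$. For $\ell\in\mathbb R^{n+1}$, put $\Lambda(\omega)=\sum_t\ell_te^{-\mathrm i\omega t/n}$. Since $P$ is triangular, $G_{n,y}(m,m)/F(1/n)$ is the quadratic form of $\Gamma_{\lfloor ny\rfloor}^{-1}$ at $(m(t/n))_{t\le ny}$. Thus

$$G_{n,y}(m,m)=\max\left\{2\ell(m)-\int|\Lambda|^2d\mu_n:\ \ell_t=0\text{ for }t>ny\right\}. \tag{4.5}$$

At the maximizer, $\int|\Lambda|^2d\mu_n=G_{n,y}(m,m)$.

The first lemma is of the same type as the polynomial inequalities of Mastroianni and Totik (15).

**LEMMA 1.** Under A.3, uniformly in $n$, $\ell$ and $\omega$,

$$|\Lambda(\omega)|+|\Lambda'(\omega)|\le C(1+|\omega|)^\kappa\left(\int|\Lambda|^2d\mu_n\right)^{1/2}. \tag{4.6}$$

Moreover, for an integer $k_0>\kappa+1$,

$$G_{n,1}(m,m)\le C\|m\|_{k_0}^2. \tag{4.7}$$

*Proof.* By periodicity, $M=\max_\omega|\Lambda(\omega)|(1+|\omega|)^{-\kappa}$ is attained at a point $\omega_0$ with $|\omega_0|\le\pi n$. Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi(y)=-\mathrm iy$ on $[0,1]$. Then $\Lambda'=(2\pi)^{-1}\hat\chi*\Lambda$, so $|\Lambda'(\omega)|\le CM(1+|\omega|)^\kappa$.

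Put $v=\max(1,|\omega_0|)$. The last bound shows that $|\Lambda|\ge Mv^\kappa/2$ on a subinterval of $[-v,v]$ whose length is bounded below by a positive constant. By A.3 with $s=v/n$, this subinterval has $\mu_n$-measure at least $cv^{-\kappa}$. Hence $\int|\Lambda|^2d\mu_n\ge cM^2$, which proves (4.6).

Extend $m$ to a compactly supported function with $|\hat m(\omega)|\le C\|m\|_{k_0}(1+|\omega|)^{-k_0}$. Fourier inversion gives $|\ell(m)|\le CM\|m\|_{k_0}$, and (4.7) follows from (4.5). ∎

Let $\sigma$ be the probability measure with density proportional to $|1-e^{\mathrm i\lambda}|^{\tau-1}$. It satisfies A.3 and A.4.

**LEMMA 2.** If $\mu=\sigma$, the diagonal of $P$ is bounded and, uniformly in $0\le t\le n$,

$$(P\vec m)_t=\left(\frac{(\tau)_t}{t!}\right)^{1/2}\left\{Tm(t/n)+O(\|m\|_3/n)\right\}. \tag{4.8}$$

The norm may be taken over $[0,t/n]$.

*Proof.* Hosking's prediction formulas for fractional noise (18), with $d=1-a$, give

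$$P_{ts}=\binom ts\frac{(a)_s\,(a-1)_{t-s}}{\{t!\,(\tau)_t\}^{1/2}},\qquad 0\le s\le t,$$

for $0<\tau<2$. The identity $P\Gamma_nP^\top=I$ is analytic in $\tau$, so the formula holds for all $\tau>0$. Stirling's formula shows that $P_{tt}$ is bounded.

Let $Z_t$ be binomial with parameters $t$ and $u$, and put $B_t(u)=E\,m(Z_t/n)$ and $B_{-1}=0$. Then

$$\left(\frac{t!}{(\tau)_t}\right)^{1/2}(P\vec m)_t=E\left[B_t(U)+\frac t\tau\{B_t(U)-B_{t-1}(U)\}\right].$$

Indeed, for the basis vectors $m(s/n)=\binom sk$, both sides equal $\binom tk(a)_k/(\tau)_k$. On the left this follows from Vandermonde's identity, and on the right from $B_t(u)=\binom tku^k$.

Finally, Taylor's formula gives $B_t(u)=m(tu/n)+O(\|m\|_2/n)$ and

$$t\{B_t(u)-B_{t-1}(u)\}=tu\,E\left[m\left(\frac{Z_{t-1}+1}n\right)-m\left(\frac{Z_{t-1}}n\right)\right]=\frac{tu}n\,m'\left(\frac{tu}n\right)+O\left(\frac{\|m\|_3}n\right).$$

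Comparison with (3.1) proves (4.8). ∎

Return now to a general $\mu$. By A.4, $\mu_n$ converges vaguely to $d\mu_\infty=(\tau/2)|\omega|^{\tau-1}d\omega$. By (2.1), $\mu_n([-v,v])\le Cv^\kappa$ for $v\ge1$. For fixed $m$ and $y>0$, it is claimed that

$$G_{n,y}(m,m)\to V:=\sup_{\psi\in C_c^\infty(0,y)}\left\{2\int\psi m-\int|\hat\psi|^2d\mu_\infty\right\}, \tag{4.9}$$

the supremum being over real functions. The choice $\ell_t=\psi(t/n)/n$ in (4.5), together with (4.1), shows that the lower limit is at least $V$.

For the upper limit, take a subsequence attaining it, and let $\ell_n$ be the maximizers in (4.5). By Lemma 1, along a further subsequence their transforms converge locally uniformly to a function $\Lambda$, under a common polynomial bound. So $\sum_t\ell_{n,t}\delta_{t/n}$ converges to a distribution $\ell$ supported in $[0,y]$, with transform $\Lambda$. Restricting the integral in (4.5) to bounded intervals, and then letting them expand, gives

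$$\limsup_nG_{n,y}(m,m)\le2\ell(m)-\int|\Lambda|^2d\mu_\infty. \tag{4.10}$$

Contract $\ell$ toward $y/2$ by a factor $\rho<1$, and convolve it with a smooth probability density of sufficiently small support about zero. The result is a function $\psi\in C_c^\infty(0,y)$ with $|\hat\psi(\omega)|\le|\Lambda(\rho\omega)|$. Hence

$$\int|\hat\psi|^2d\mu_\infty\le\rho^{-\tau}\int|\Lambda|^2d\mu_\infty.$$

As $\rho\uparrow1$ and the support shrinks, $\int\psi m\to\ell(m)$. Thus the right side of (4.10) is at most $V$, and (4.9) is proved.

Since $V$ is the same for $\mu$ and $\sigma$, it can be calculated from Lemma 2. One has $\sigma([-s,s])\sim cs^\tau$ and $(\tau)_t/t!\sim c't^{\tau-1}$ with $c'>0$, so

$$V=c_\tau\int_0^yu^{\tau-1}\,Tm(u)^2\,du.$$

The convergence also holds at $y=0$. It is uniform in $y$, because the functions are monotone and the limit is continuous. Polarization gives the corresponding statement for each pair $m,q$. By (4.7), the forms are uniformly bounded for the norm $\|\cdot\|_{k_0}$, and the unit ball of $\|\cdot\|_{k_0+1}$ is totally bounded for that norm. This yields (3.3) with $k=k_0+1$. ∎

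**PROOF OF THEOREM 2.**

Let $n$ be so large that $[x-h,x+h]\subset(0,1)$ for all $x\in A$. Define

$$W_x(m,q)=F(1/n)\sum_tK_h(t/n-x)(P\vec m)_t(P\vec q\,)_t=-\int K_h'(y-x)\,G_{n,y}(m,q)\,dy.$$

By (3.3), uniformly in $x\in A$,

$$W_x(m,q)=c_\tau\int K_h(y-x)\,y^{\tau-1}Tm(y)\,Tq(y)\,dy+O\left(\delta_nh^{-1}\|m\|_k\|q\|_k\right). \tag{4.11}$$

For $0\le i,i'\le p$, put

$$M_{ii'}=h^{-i-i'}W_x(q_{i,x},q_{i',x}),\qquad b_i=h^{-i}W_x(m-q_x^*,q_{i,x}),$$

$$\xi_i(x)=F(1/n)\,h^{-i}\sum_tK_h(t/n-x)(P\vec q_{i,x})_t\,e_t.$$

Recall that $Tq_{i,x}(y)=(y-x)^i$ and $T(m-q_x^*)(y)=O(|y-x|^{p+1})$. So (4.11) gives

$$M_{ii'}=c_\tau x^{\tau-1}\int u^{i+i'}K(u)\,du+O(h+\delta_nh^{-2p-1}),\qquad b_i=O(h^{p+1}+\delta_nh^{-p-1}).$$

If $\delta_n=o(h^{2p+1})$, then $M$ and $M^{-1}$ are eventually bounded, uniformly on $A$. Writing the normal equations of (1.2) in the basis $h^{-i}q_{i,x}$ gives

$$\hat m_n^{(j)}(x)-m_j^*(x)=v^\top M^{-1}(b+\xi(x)),\qquad v_i=h^{-i}q_{i,x}^{(j)}(x).$$

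Therefore

$$\sup_{x\in A}\left|\hat m_n^{(j)}(x)-m_j^*(x)\right|\le Ch^{-l}\left\{h^{p+1}+\delta_nh^{-p-1}+\sup_{x\in A}|\xi(x)|\right\} \tag{4.12}$$

with $l=p$. If $\tau=2r+1$, then (3.2) shows that $v_i=0$ for $i>r+j$, and one may take $l=\min(p,r+j)$.

It remains to bound the random term. The numbers $\zeta_{i,t}=\sum_sP_{ts}s^i$ do not depend on $n$. For $i\le p$, let

$$Q_{i,n}=F(1/n)^{1/2}\,n^{-i}\max_{k\le n}\Big|\sum_{t\le k}\zeta_{i,t}e_t\Big|.$$

For orthonormal $e_t$, constants $a_t$ and $n\ge2$, the Rademacher–Menshov inequality (19, Chapter IV) states that

$$E\max_{k\le n}\Big|\sum_{t\le k}a_te_t\Big|^2\le C\ln^2n\sum_{t\le n}a_t^2.$$

Together with (4.7), applied to $y^i$, this gives $EQ_{i,n}^2\le C\ln^2n$. By the Borel–Cantelli lemma, $Q_{i,2^k}=O(k^2)$ almost surely. By (2.1), $Q_{i,n}\le CQ_{i,2^k}$ for $2^{k-1}<n\le2^k$.

The polynomials $q_{i,x}$ have bounded coefficients, and the total variation of $K_h$ is $O(1/h)$. Summation by parts therefore gives

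$$\sup_{x\in A}|\xi(x)|=O\left(h^{-p-1}F(1/n)^{1/2}\ln^2n\right)\quad\text{almost surely.}$$

By (2.1), $F(1/n)\le Cn^{-\eta}$. Take $g_n=\max(\delta_n,n^{-\eta/2})^{1/(2p+2)}$. If $g_n\le h_n\to0$, then $\delta_n\le h_n^{2p+2}$, and the right side of (4.12) is almost surely

$$O\left(h_n+n^{-\eta/(4p+4)}\ln^2n\right),$$

which tends to zero. ∎

**PROOF OF THEOREM 3.**

Suppose first that $F$ has index $2r+1$. By (3.2), for $f\in C^\infty$ and $x\in(0,1)$, the value $f^{(j)}(x)$ is a linear combination of $(Tf)^{(i)}(x)$, $0\le i\le r+j$, in which the last coefficient is nonzero. If $r+j\le p$, the choice $f=m-q_x^*$ gives $m_j^*(x)=m^{(j)}(x)$. Consistency then follows from Theorem 2.

Conversely, suppose that the estimator is consistent. By Theorem 1, $F$ is regularly varying with index $2r+1$ for some integer $r\ge0$. Choose $h_n\to0$ larger than both the sequence in (1.3) and the sequence in Theorem 2. The two limits must agree, so $m_j^*=m^{(j)}$ on $(0,1)$ for all $m\in C^\infty$.

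If $r+j>p$, fix $x\in(0,1)$ and take $m=q_{r+j,x}$. Then $q_x^*=0$, whereas $m^{(j)}(x)\ne0$ by the first paragraph. Hence $r+j\le p$. ∎

**PROOF OF COROLLARY 1.**

By the theorems of Kolmogorov and Rozanov (20) and of Helson and Sarason (13), (14), a nonzero strongly mixing stationary Gaussian sequence has a spectral density of the form

$$|Q(e^{\mathrm i\lambda})|^2w(\lambda),\qquad w=\exp(f_1+\tilde f_2).$$

Here $Q$ is a polynomial with all its zeros on the unit circle, $f_1$ and $f_2$ are real continuous functions on the circle, and the tilde denotes the conjugate function. Let $D$ be the degree of $Q$, and let $r\ge0$ be the multiplicity of its zero at $1$.

The function $\ln w$ has vanishing mean oscillation. Let $\ln w_s$ be its average over $[-s,s]$. The John–Nirenberg inequality implies that $w$ and $1/w$ are integrable, and that

$$\frac1s\int_{-s}^s\left|(w/w_s)^{\pm1}-1\right|d\lambda\to0\quad\text{as }s\downarrow0$$

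(see (21, Chapter VI)). Hence $F(us)=c\,w_ss^{2r+1}\{u^{2r+1}+o(1)\}$ for $0<u\le1$, so $F$ has index $2r+1$.

The same estimate gives $\int_{-s}^sw\cdot\int_{-s}^sw^{-1}\le Cs^2$ for all $s\le\pi$. By the Cauchy–Schwarz inequality, every measurable $I'\subset[-s,s]$ then satisfies

$$\int_{I'}w\ge c\,(|I'|/s)^2\int_{-s}^sw.$$

Given an interval $I\subset[-s,s]$, remove the points lying within $|I|/(4D+4)$, modulo $2\pi$, of the argument of a zero of $Q$. The remaining set $I'$ has measure at least $|I|/2$. Comparing the linear factors one at a time gives

$$|Q|\ge c\,(|I|/s)^D\max_{[-s,s]}|Q|\quad\text{on }I'.$$

Thus A.3 holds with $\kappa=2D+2$, and Theorem 3 applies. ∎

**PROOF OF PROPOSITION 3.**

For $\tau=2r+1$, one has $\sigma([-s,s])=cs^\tau\{1+O(s^2)\}$ and, uniformly in $t\le n$,

$$n^{-2r}\,\frac{(\tau)_t}{t!}=\frac{(t/n)^{2r}}{(2r)!}+O(1/n).$$

When $\mu=\sigma$, the assertion therefore follows from (4.8) by a Riemann sum estimate.

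In the general case, $G_{n,y}$ is unchanged when $\mu$ is multiplied by a constant. So it may be assumed that $d\mu=w\,d\sigma$ and $w(0)=1$. Then $F(s)=\sigma([-s,s])\{1+O(s^2)\}$ and, with $z=e^{\mathrm i\lambda}$,

$$|w-1|+|w^{-1}-1|\le C|1-z|^2.$$

Fix $t\le n$, and restrict $\vec m$ to the coordinates $0,\ldots,t$. Let $\Sigma_t$ be the covariance matrix associated with $\sigma$. Put $\ell=\Sigma_t^{-1}\vec m$ and $L(z)=\sum_s\ell_sz^s$, so that

$$\int L\,\bar z^{\,s}\,d\sigma=m(s/n),\qquad 0\le s\le t. \tag{4.13}$$

Then

$$\int|L|^2(2-w)\,d\sigma\le\vec m^\top\Gamma_t^{-1}\vec m\le\int|L|^2w^{-1}d\sigma.$$

The lower bound comes from using $\ell$ as a trial vector in (4.5). The upper bound is Bessel's inequality for $L/w$ in $L^2(\mu)$. Since $\vec m^\top\Sigma_t^{-1}\vec m=\int|L|^2d\sigma$, it follows that

$$\left|\vec m^\top\left(\Gamma_t^{-1}-\Sigma_t^{-1}\right)\vec m\right|\le C\,\|(1-z)L\|_{L^2(\sigma)}^2. \tag{4.14}$$

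Project $(1-z)L$ on the span of $z,\ldots,z^t$ in $L^2(\sigma)$. By (4.13), its inner products with these monomials are the differences $\Delta_s=m(s/n)-m((s-1)/n)$. The squared norm of the projection is thus $\Delta^\top\Sigma_{t-1}^{-1}\Delta$, or zero if $t=0$. By Lemma 2, applied to $m(\cdot+1/n)-m$, this is at most $Cn^{2r-1}\|m\|_4^2$.

The orthogonal component is that of $\ell_0-\ell_tz^{t+1}$, so its norm is at most $|\ell_0|+|\ell_t|$. With $P$ the matrix of Lemma 2,

$$|\ell_t|=P_{tt}\,|(P\vec m)_t|\le Cn^r\|m\|_3.$$

Reversing the order of the coordinates leaves $\Sigma_t$ unchanged, so the same bound holds for $|\ell_0|$.

The right side of (4.14) is therefore at most $Cn^{2r}\|m\|_4^2$. Multiplication by $F(1/n)=O(n^{-2r-1})$ and polarization complete the proof. ∎

**PROOF OF THEOREM 4.**

By Proposition 3, $\delta_n=O(1/n)=o(h^{2p+1})$. Hence (4.12) holds with $l=\min(p,r+j)$. Each $\xi_i(x)$ is a centered Gaussian variable, with

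$$\operatorname{Var}\xi_i(x)\le F(1/n)\,h^{-1}\,M_{ii}\sup K\le CF(1/n)/h.$$

Take an $n^{-p-4}$-net of $A$ with $O(n^{p+4})$ points. By the Gaussian tail bound and the Borel–Cantelli lemma, the maximum of $|\xi|$ over this net is almost surely $O(\{F(1/n)\ln n/h\}^{1/2})$.

By A.1, (4.7) and the Cauchy–Schwarz inequality,

$$|\xi(x)-\xi(x')|\le C|x-x'|\,h^{-p-2}F(1/n)^{1/2}\Big(\sum_{t\le n}e_t^2\Big)^{1/2}.$$

For large $n$, one has $h\ge1/n$ and, almost surely, $\sum_{t\le n}e_t^2\le n^4$. Passing from the net to $A$ therefore adds only $O(F(1/n)^{1/2})$. Substitution in (4.12), with $F(1/n)=O(n^{-2r-1})$, gives (3.5). The last assertion was established in the proof of Theorem 3. ∎
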